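# THE PRICE OF PROPRIETY FOR REFERENCE PRIORS IN GAUSSIAN RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reference prior of the range parameter of a smooth Gaussian random field is often improper. For Matérn fields its spectral approximation is always proper, which is regarded as an advantage. In this work we ask what is lost in the exchange. For any sampling design, any linear mean with an intercept and the usual isotropic correlation families, the reference prior is improper exactly when finite location–equivariant confidence bounds exist for the range, the variance and the intercept. In that case the frequentist coverage of its credible and prediction intervals tends to the nominal level as the true range grows. The approximate reference prior loses this property, whatever the sample size and the tuning. For planar Matérn fields with constant mean, the limiting coverage of its 95% upper bound for the range is below 45% when the smoothness is $3/2$, and zero when it is $1$. In the same limit, the smoothness it selects converges to $\max\{\nu_0,2\}$ whenever the true smoothness $\nu_0$ is at least one. A change of tail restores the coverage while keeping the prior proper and matrix–free.

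**Running headline**: The Price of Propriety

## 1 Introduction

Gaussian random fields are the standard model for geostatistical data and computer experiments. Their Bayesian analysis requires a prior for the range parameter $\vartheta$, and the influence of this prior does not fade as data accumulate. In dimension three or less, the Matérn range cannot be estimated consistently from a bounded region (Zhang, 2004), and its posterior does not concentrate (Li, 2022).

Berger et al. (2001) derived the reference prior for this problem, and Paulo (2005) and Ren et al. (2012) extended it to other covariance models. These works found by simulation that its credible intervals have good frequentist coverage. Muré (2021) completed the proof of posterior propriety for smooth correlation functions. He also obtained tail rates for the prior, which is $O(1/\vartheta)$ in general and need not be integrable. De Oliveira and Han (2022) introduced an approximate reference prior, computed from the spectral density on an auxiliary grid. For the Matérn family it is $O(\vartheta^{-3})$, and hence proper for every smoothness. They used this to select the smoothness by integrated likelihood, and their simulations suggested that the frequentist properties of the exact prior are retained. Han and De Oliveira (2024) extended the construction to unknown smoothness.

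In this work we ask what the improper tail of the reference prior accomplishes, and what happens when it is removed. We keep the design fixed and let the true range grow, which is the same as sampling a fixed field over a shrinking region. The limiting coverage is an upper bound for the confidence coefficient of an interval at the actual sample size. The reference prior turns out to be improper precisely when the data can bound the range, and its tail is then the one that gives correct limiting coverage. The lighter tail of the approximate prior causes a loss of coverage that can be computed, and it distorts the selection of the smoothness.

The proofs build on several known ideas. The behaviour of covariance matrices at large range is the *flat limit* of Driscoll and Fornberg (2002), Barthelmé and Usevich (2021) and Barthelmé et al. (2023). Lemma 1 below is a version of their expansions, and of those in Muré (2021), that allows any mean and design and controls the derivative. The exactness of Haar priors in group models is classical (Hora and Buehler, 1966; Severini et al., 2002). The non–existence argument follows Gleser and Hwang (1987) and Dufour (1997). In scale models, Andrade and O'Hagan (2006) showed that power tails retain some influence under conflict, and Desgagné (2013) that logarithmic tails do not.

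### 1.1 The Model and Assumptions

Let $z=(Z(\mathbf s_1),\ldots,Z(\mathbf s_n))^\top$ be the values of a Gaussian random field at distinct sites in $\mathbb R^d$, with
$$z\sim {\rm N}(X\beta,\sigma^2\Sigma_\vartheta),\qquad (\Sigma_\vartheta)_{kl}=K(\|\mathbf s_k-\mathbf s_l\|/\vartheta).$$
The $n\times p$ matrix $X$ has rank $p$ and first column $\mathbf 1_n$, and $N:=n-p\ge2$. Let $G_\nu(r)=(-1)^{\lfloor\nu\rfloor+1}r^{2\nu}$ for non–integer $\nu$, and $G_\nu(r)=(-1)^{\nu+1}r^{2\nu}\log r$ for integer $\nu$. We assume the following.

(A1) The correlation function $K(\|\cdot\|)$ has a spectral density $f$. Also, $K$ is continuously differentiable on $(0,\infty)$ and $\int_1^\infty|K'|<\infty$.

(A2) Either $K$ is an analytic function of $r^2$ near zero, in which case we set $\nu=\infty$, or there are $\nu,b,\varepsilon>0$ such that, as $r\to0$,
$$K(r)=\sum_{0\le q\le\nu}c_qr^{2q}+bG_\nu(r)+R(r),\qquad |R(r)|+r|R'(r)|=O(r^{2\nu+\varepsilon}),$$
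where $q$ runs over the integers.

These assumptions hold for the spherical, power exponential, Gaussian and rational quadratic families. They also hold for the Matérn family with smoothness $\nu$, whose spectral density in the plane is
$$f_\vartheta(\omega)=\frac{\nu(4\nu)^\nu}{\pi\vartheta^{2\nu}}\Big(\|\omega\|^2+\frac{4\nu}{\vartheta^2}\Big)^{-\nu-1}.\tag{1.1}$$
True parameter values carry the subscript $0$.

## 2 Reference Priors

### 2.1 Exact and Approximate Priors

We consider priors $\pi(\vartheta)/\sigma^2$ for $(\beta,\sigma^2,\vartheta)$, with $\pi$ integrable on bounded intervals. Let the columns of $W$ be a basis of the error contrasts $\{w:X^\top w=0\}$, and put $y=W^\top z$ and $\Sigma^W_\vartheta=W^\top\Sigma_\vartheta W$. The posterior density of $\vartheta$ is proportional to $L(\vartheta)\pi(\vartheta)$, where
$$L(\vartheta)=|\Sigma^W_\vartheta|^{-1/2}(S^2_\vartheta)^{-N/2},\qquad S^2_\vartheta=y^\top(\Sigma^W_\vartheta)^{-1}y.\tag{2.1}$$
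The reference prior is (Berger et al., 2001; Muré, 2021)
$$\pi^{\rm R}(\vartheta)=\big\{{\rm tr}(\Psi_\vartheta^2)-N^{-1}({\rm tr}\,\Psi_\vartheta)^2\big\}^{1/2},\qquad \Psi_\vartheta=\Big(\frac{\partial}{\partial\vartheta}\Sigma^W_\vartheta\Big)(\Sigma^W_\vartheta)^{-1}.\tag{2.2}$$
The choice of $W$ affects only a constant factor in (2.1).

For the approximate prior we consider the family (1.1) with constant mean. Its tuning constants are even integers $M_1,M_2\ge2$, a spacing $\Delta>0$ and an integer $T\ge0$. Let $\omega_k$ range over the non–zero frequencies $\frac{2\pi}{\Delta}(\frac{m_1}{M_1},\frac{m_2}{M_2})$ with integers $-M_i/2<m_i\le M_i/2$. Then $\pi^{\rm AR}(\vartheta\mid\nu)$ is the probability density proportional to the sample standard deviation of the numbers
$$\frac{\partial}{\partial\vartheta}\log\sum_{l\in\mathbb Z^2,\ \|l\|_\infty\le T}f_\vartheta\Big(\omega_k+\frac{2\pi}{\Delta}l\Big).$$
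The tail bound of De Oliveira and Han (2022) is attained for every tuning.

**Proposition 1 (Tail of the Approximate Prior).** *As $\vartheta\to\infty$, $\vartheta^3\pi^{\rm AR}(\vartheta\mid\nu)$ converges to a positive continuous function of $\nu$, uniformly on compact subsets of $(0,\infty)$.*

*Proof.* Given in the Appendix.

### 2.2 Orders of Error Contrasts

The *order* of a non–zero vector $w$ is the lowest degree of a polynomial $P$ with $\sum_kw_kP(\mathbf s_k)\neq0$. A family of vectors is *graded* if every non–trivial linear combination of members of equal order is non–zero and has that order.

The contrasts of order at least $j$, together with zero, form a decreasing sequence of subspaces. Extending a basis from each subspace to the next larger one produces a graded basis. From now on $W=(w_1,\ldots,w_N)$ is such a basis, with orders $1\le j_1\le\cdots\le j_N$. These orders depend only on the design and on $X$. We call the model

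- *Type I* if $j_1<\nu$ and $j_1<j_N$;
- *Type II* if $j_1=\nu<j_N$;
- *Type 0* otherwise.

For instance, a constant mean and $n\ge d+2$ give $j_1=1<j_N$. The model is then of Type 0, II or I according as $\nu<1$, $\nu=1$ or $\nu>1$.

## 3 Frequentist Properties of Improper Reference Priors

We restrict attention to procedures that respect the transformations $z\mapsto z+X\beta'$, as Bayesian procedures with a flat prior on $\beta$ do. Bounds for $\vartheta$ and $\sigma^2$ are then functions of $y$. Endpoints of intervals for $\beta_1$ are the least squares estimate plus functions of $y$.

**Theorem 1 (The Meaning of Impropriety).**

*(a) The prior $\pi^{\rm R}$ is integrable on bounded intervals, and in Type 0 it is integrable on $(0,\infty)$. In the other cases there is $c>0$ such that, as $\vartheta\to\infty$,*
$$\pi^{\rm R}(\vartheta)\sim\frac c\vartheta\quad\text{(Type I)},\qquad \pi^{\rm R}(\vartheta)\sim\frac{c}{\vartheta\log\vartheta}\quad\text{(Type II)}.$$

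*(b) For any $\alpha\in(0,1)$, the following are equivalent:*

1. *$\int_0^\infty\pi^{\rm R}(\vartheta)\,d\vartheta=\infty$;*
2. *$\vartheta$ has a finite upper confidence bound of level $1-\alpha$;*
3. *$\sigma^2$ has a finite upper confidence bound of level $1-\alpha$;*
4. *$\beta_1$ has a confidence interval of level $1-\alpha$ with finite endpoints.*

*Proof.* Given in the Appendix.

Define $\tau=\log\vartheta$ in Type I and $\tau=\log\log\vartheta$ in Type II, and let $g(\tau)$ be the density that $\pi$ induces for large $\tau$. We say that $\pi$ has *index* $\rho\ge0$ if $g$ is eventually positive and
$$g(\tau+t)/g(\tau)\to e^{-\rho t}\quad\text{as }\tau\to\infty,\ \text{ for every } t.$$
By Theorem 1, an improper reference prior has index $0$.

Below, $q_\gamma$ denotes the posterior $\gamma$–quantile of the quantity under study, with $0<\gamma<1$. By equivariance, its coverage does not depend on the true $\beta$ and $\sigma^2$.

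**Theorem 2 (Exact Limiting Coverage).**

*(a) Let the model be of Type I or II, and let $\pi$ be $\pi^{\rm R}$ or any other prior of index $0$. Let $\eta$ be $\vartheta$, $\sigma^2$, a non–zero linear combination of the entries of $\beta$, or the value of $Z$ at a new site. Then*
$$\lim_{\vartheta_0\to\infty}P(\eta_0\le q_\gamma)=\gamma .$$

*(b) In Type 0, $P(\vartheta_0\le q_\gamma)\to0$ as $\vartheta_0\to\infty$, for every proper $\pi$.*

*Proof.* Given in the Appendix.

**Discussion.** The limiting coverage of a reference upper bound for the range is thus nominal when the prior is improper, and zero when it is proper. By Theorem 1, no procedure in the class considered can give a finite valid bound in the second case.

To see the mechanism, take a planar field with constant mean and $1<\nu<2$. At large range it resembles a random plane plus a rougher residual. The variance of the two slopes, relative to that of the residual, is proportional to $\vartheta^{2\nu-2}$. So $\vartheta$ is estimated like a variance with two degrees of freedom, and $d\vartheta/\vartheta$ is the matching prior.

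## 4 Approximate Reference Priors

### 4.1 Coverage

The next result applies to every prior with a power tail, including inverse gamma priors. By Proposition 1 it applies to $\pi^{\rm AR}$ with $\rho=2$. Let
$$\delta=\sum_{i=1}^N\big(\min\{j_i,\nu\}-j_1\big),$$
which is positive in Type I and zero in Type II.

**Theorem 3 (Power Tails).** *Let the model be of Type I or II, and let $\pi(\vartheta)\sim c\vartheta^{-1-\rho}$ with $c,\rho>0$. Then $C_\alpha:=\lim_{\vartheta_0\to\infty}P(\vartheta_0\le q_{1-\alpha})$ exists.*

*(a) If $\rho\ge\delta$, then $C_\alpha=0$. The coverage of equal–tailed intervals for $\vartheta$, $\sigma^2$ and $\beta_1$ also tends to zero.*

*(b) If $\rho<\delta$, then $0<C_\alpha<1-\alpha$.*

*(c) Suppose $\rho<\delta$, that $m$ of the orders equal $j_1$, and that the rest exceed $\nu$. Let $\kappa=\rho/\{2(\nu-j_1)\}$, and let $b_\alpha$ be the $\alpha$–quantile of ${\rm Beta}(\frac m2+\kappa,\frac{N-m}2-\kappa)$. Then*
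$$C_\alpha=P\big\{{\rm Beta}\big(\tfrac m2,\tfrac{N-m}2\big)\ge b_\alpha\big\}.$$

*Proof.* Given in the Appendix.

**Corollary 1 (Planar Matérn Fields).** *Consider (1.1) with constant mean, $n\ge4$ sites not on a line, and the prior $\pi^{\rm AR}$ with any tuning. Then $C_\alpha<1-\alpha$ for all $\nu\ge1$, and $C_\alpha=0$ for $\nu=1$. For $1<\nu<2$,*
$$C_\alpha\le\exp\big\{-\tfrac12\chi^2_{2\nu/(\nu-1)}(\alpha)\big\},\tag{4.1}$$
*where $\chi^2_k(\alpha)$ is the $\alpha$–quantile of the $\chi^2_k$ distribution.*

*Proof.* Only (4.1) needs an argument, and we may assume $\delta>2$. Part (c) applies with $m=2$ and $\kappa=1/(\nu-1)$. Put $k=(n-3)/2$, and transform a beta variable $U$ to $E=-k\log(1-U)$. Under ${\rm Beta}(1,k)$, $E$ is standard exponential. Under ${\rm Beta}(1+\kappa,k-\kappa)$ its density is proportional to $(e^{E/k}-1)^\kappa e^{-E}$. The ratio of this density to $E^\kappa e^{-E}$ is increasing, so its $\alpha$–quantile is at least that of ${\rm Gamma}(1+\kappa,1)$. ∎

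The bound involves neither $n$ nor the design. The tail $\vartheta^{-3}$ acts like $2/(\nu-1)$ fictitious slopes, all equal to zero, added to the two real ones. Sampling more sites adds no real slopes.

### 4.2 Selection of the Smoothness

De Oliveira and Han (2022) select the smoothness by maximizing
$$m(z\mid\nu)=\int_0^\infty L(\vartheta,\nu)\,\pi^{\rm AR}(\vartheta\mid\nu)\,d\vartheta,\tag{4.2}$$
where $L(\vartheta,\nu)$ is (2.1) with its dependence on $\nu$ displayed.

**Theorem 4 (The Selected Smoothness).** *Consider (1.1) with constant mean and true smoothness $\nu_0\ge1$. Let $\hat\nu$ maximize (4.2) over an interval $[\nu_-,\nu_+]\subset(0,\infty)$ containing $\nu_0$ and $2$. Assume that no non–zero polynomial of degree at most two vanishes on the design, and that $j_N>\nu_+$. Then, for any fixed tuning,*
$$\hat\nu\to\max\{\nu_0,2\}\quad\text{in probability as }\vartheta_0\to\infty.$$

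*Proof.* Given in the Appendix.

**Discussion.** The condition $j_N>\nu_+$ holds once $n>(\lfloor\nu_+\rfloor+1)(\lfloor\nu_+\rfloor+2)/2$. So a smoothness of at least two is recovered from a fixed number of sites, whereas every smoothness in $[1,2)$ is reported as two.

The reason is that any $\nu\in(1,2]$ can explain a slope of large relative size $\Omega$, by taking $\vartheta\approx\Omega^{1/(\nu-1)}$. The prior charges a factor $\Omega^{-2/(\nu-1)}$ for this, which favours large $\nu$. Beyond $\nu=2$ the model also inflates the three quadratic contrasts, and this costs more than it saves.

## 5 A Modified Prior

Both effects are due to the power tail, and they can be removed without giving up propriety. Let $d_0$ be the diameter of the design, $l_1=1+\log(1+\vartheta/d_0)$ and $l_2=1+\log l_1$. For any $p_0\in(0,1)$ define
$$\pi^{\rm M}(\vartheta\mid\nu)=(1-p_0)\,\pi^{\rm AR}(\vartheta\mid\nu)+\frac{p_0}{(d_0+\vartheta)\,l_1\,l_2^2}.\tag{5.1}$$
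The last term is the derivative of $-p_0/l_2$, so $\pi^{\rm M}$ is a probability density.

For $1<\nu<2$, let $W_+$ collect the columns of $W$ of order at least two. Put $y_+=W_+^\top z$ and $V_\nu=W_+^\top[G_\nu(\|\mathbf s_k-\mathbf s_l\|)]W_+$, and define
$$L_+(\nu)=|V_\nu|^{-1/2}\big(y_+^\top V_\nu^{-1}y_+\big)^{-(n-3)/2}.$$
This is the integrated likelihood of an intrinsic field with generalized covariance proportional to $G_\nu$ and an unknown linear trend.

**Theorem 5 (Modified Prior).** *Consider (1.1) with constant mean, $n\ge4$ sites not on a line, and the prior $\pi^{\rm M}$.*

*(a) The conclusion of Theorem 2(a) holds for every $\nu\ge1$.*

*(b) Let $1\le\nu_0<2$ and $\nu,\nu'\in(1,2)$, and compute (4.2) with $\pi^{\rm M}$. As $\vartheta_0\to\infty$,*
$$\frac{m(z\mid\nu)}{m(z\mid\nu')}=\frac{L_+(\nu)}{L_+(\nu')}\,\{1+o_P(1)\}.$$

*Proof.* Given in the Appendix.

The limiting Bayes factor is free of the slope, the tuning constants and $p_0$.

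## 6 Example

Consider a planar Matérn field with constant mean, observed at any $n\ge4$ sites not on a line. Table 1 gives the limiting coverage of 95% credible sets for $\vartheta$. The inequalities come from (4.1) with $\alpha=0.05$ and $\alpha=0.025$, rounded upwards.

**Table 1.** Limiting coverage of 95% credible sets for the range.

| Prior and credible set | $\nu=1$ | $\nu=5/4$ | $\nu=4/3$ | $\nu=3/2$ | $\nu=5/3$ |
|---|---|---|---|---|---|
| $\pi^{\rm AR}$, upper bound | 0 | ≤ 0.14 | ≤ 0.26 | ≤ 0.45 | ≤ 0.57 |
| $\pi^{\rm AR}$, equal–tailed | 0 | ≤ 0.20 | ≤ 0.34 | ≤ 0.54 | ≤ 0.66 |
| $\pi^{\rm R}$ or $\pi^{\rm M}$, either set | 0.95 | 0.95 | 0.95 | 0.95 | 0.95 |

De Oliveira and Han (2022, Table S1) simulated the case $\nu=3/2$ on a $10\times10$ grid in the unit square. At $\vartheta_0=0.2$, $0.4$ and $0.7$, highest density intervals had coverage 0.956, 0.953 and 0.951 under $\pi^{\rm R}$, and 0.960, 0.952 and 0.944 under $\pi^{\rm AR}$. These ranges are all smaller than the region, so the findings are compatible with Table 1.

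## 7 Conclusions

This work has given a frequentist meaning to the improper tail of the reference prior. First, the tail is improper exactly when the range, variance and intercept admit finite equivariant confidence bounds. Second, it then gives nominal limiting coverage at every sample size. Third, replacing it with the tail of the approximate reference prior lowers the coverage by an amount that no tuning or sample size removes, and drives the selected smoothness to at least two. Finally, the mixture (5.1) combines propriety with nominal limiting coverage.

These are limit results, and we have not given rates. They do not describe coverage at ranges smaller than the region, where the simulations in the literature support both priors. For $\nu=1$ the relevant scale is $\log\log\vartheta$, so the limit should be expected to set in slowly. Models with a nugget or with several range parameters are not covered.

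## Appendix: Proofs of the Main Results

We first establish three lemmas. Throughout, $c$ and $C$ are positive constants, and $\asymp$ denotes two–sided bounds up to such constants. For $\vartheta\ge3$ let
$$h_i=\min\{j_i,\nu\},\qquad \lambda_i(\vartheta)=\vartheta^{-h_i}(\log\vartheta)^{\mathbf 1\{j_i=\nu\}/2},\qquad \Lambda_\vartheta={\rm diag}(\lambda_i(\vartheta)),$$
and write $\Sigma_\vartheta^W=\Lambda_\vartheta\Gamma_\vartheta\Lambda_\vartheta$. By (A1), $\Sigma_\vartheta$ is positive definite and extends continuously to $\vartheta=0$ as the identity matrix.

**Lemma 1.** *Let the columns of $W$ be any graded family, not necessarily of contrasts. As $\vartheta\to\infty$, $\Gamma_\vartheta$ tends to a positive definite matrix $\Gamma$, and $\vartheta\Gamma'_\vartheta=O((\log\vartheta)^{-3/2})$. The limit is block diagonal over the groups $j_i<\nu$, $j_i=\nu$ and $j_i>\nu$. The last block has entries $b\sum_{k,l}w_{ik}w_{i'l}G_\nu(\|\mathbf s_k-\mathbf s_l\|)$.*

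*Proof.* Fix $i,i'$ and put $J_q=\sum_{k,l}w_{ik}w_{i'l}\|\mathbf s_k-\mathbf s_l\|^{2q}$. Expanding in monomials shows that $J_q=0$ when $2q<j_i+j_{i'}$. If $\nu=\infty$, the entries of $\Gamma_\vartheta$ are therefore power series in $1/\vartheta$, convergent for large $\vartheta$.

If $\nu<\infty$, the $(i,i')$ entry of $\Sigma^W_\vartheta$ is
$$\sum_{q\le\nu}c_qJ_q\vartheta^{-2q}+b\vartheta^{-2\nu}\Big\{\sum_{k,l}w_{ik}w_{i'l}G_\nu(\|\mathbf s_k-\mathbf s_l\|)+(-1)^\nu J_\nu\log\vartheta\Big\}\tag{A.1}$$
plus a remainder. The term with $J_\nu\log\vartheta$ is present only for integer $\nu$. Divide by $\lambda_i\lambda_{i'}$. The remainder becomes $O(\vartheta^{-\varepsilon})$, with derivative $O(\vartheta^{-1-\varepsilon})$.

Every other non–zero term becomes a multiple of $\vartheta^{-u}(\log\vartheta)^v$, where either $u>0$, or $u=0$ and $v\in\{0,-\frac12,-1\}$. For the logarithmic term this holds because $u=0$ and $J_\nu\ne0$ force $j_i=j_{i'}=\nu$. Moreover, $u=v=0$ occurs only within a group, and all $J_q$ in (A.1) vanish within the last group. It remains to show that each block is positive definite.

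The polynomials $P_i(\omega)=\sum_kw_{ik}(\omega^\top\mathbf s_k)^{j_i}$ are linearly independent, because the family is graded. Let $x\neq0$ be supported on the first group. The spectral representation and Fatou's lemma give
$$x^\top\Gamma x=\lim_{\vartheta\to\infty}\int\Big|\sum_ix_i\vartheta^{j_i}\sum_kw_{ik}e^{{\rm i}\omega^\top\mathbf s_k/\vartheta}\Big|^2f(\omega)\,d\omega\ \ge\int\Big|\sum_i\frac{x_i{\rm i}^{j_i}}{j_i!}P_i(\omega)\Big|^2f(\omega)\,d\omega>0 .$$

The second block has entries $b(-1)^\nu J_\nu$. Now $\|\mathbf s\|^{2\nu}$ is a positive multiple of the average of $(\omega^\top\mathbf s)^{2\nu}$ over the unit sphere. By the binomial theorem, this block is a positive multiple of the Gram matrix on that sphere of the $P_i$ of degree $\nu$, so it is positive definite.

For the third block, $\sum_{k,l}w_kw_lG_\nu(\|\mathbf s_k-\mathbf s_l\|)>0$ for every $w\ne0$ that annihilates the polynomials of degree at most $\lfloor\nu\rfloor$ (Wendland, 2005, Chapter 8). ∎

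Put $a_i=h_N-h_i$ in Type I and $a_i=\frac12\mathbf 1\{j_i=\nu\}$ in Type II. In both cases $a_1\ge\cdots\ge a_N=0$ and $a_1>0$. Let
$$A={\rm diag}(a_i),\qquad \delta_+=\sum_ia_i,\qquad \delta_-=\sum_i(a_1-a_i).$$
Both $\delta_+$ and $\delta_-$ are positive, and $\delta_-=\delta$ in Type I. Let $\tau_0$ correspond to $\vartheta_0$, and put $t=\tau-\tau_0$.

**Lemma 2.** *Let the model be of Type I or II. Suppose $y=\sigma_0\Lambda_{\vartheta_0}x$, where $x\to\xi$ as $\vartheta_0\to\infty$ and $\xi$ has no zero entry. Define*
$$\ell(t)=|\Gamma|^{-1/2}e^{-\delta_+t}\big(\xi^\top e^{-tA}\Gamma^{-1}e^{-tA}\xi\big)^{-N/2}.$$

*(1) If $\pi$ has index $\rho<\delta_-$, then*
$$\int_0^\infty L(\vartheta)\pi(\vartheta)\,d\vartheta\sim|\sigma_0\Lambda_{\vartheta_0}|^{-1}g(\tau_0)\int_{\mathbb R} e^{-\rho t}\ell(t)\,dt.$$
*The posterior density of $t$ converges, pointwise and in $L^1$, to the density proportional to $e^{-\rho t}\ell(t)$.*

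*(2) Under the conditions of Theorem 3(a), $\vartheta/\vartheta_0\to0$ in posterior probability.*

*Proof.* Let $D$ be the diagonal matrix with entries
$$D_i=\frac{\lambda_i(\vartheta)/\lambda_N(\vartheta)}{\lambda_i(\vartheta_0)/\lambda_N(\vartheta_0)}=e^{a_it}(\tau/\tau_0)^{v_i},\qquad v_i\in\{0,\pm\tfrac12\}.$$
Multiplying $\Sigma^W_\vartheta$ by a positive scalar does not change (2.1). Hence, for each fixed $t$,
$$\ell_0(t):=|\sigma_0\Lambda_{\vartheta_0}|\,L(\vartheta)=|D\Gamma_\vartheta D|^{-1/2}\{x^\top(D\Gamma_\vartheta D)^{-1}x\}^{-N/2}\to\ell(t).$$
The quadratic form is at least $c\,x_k^2/D_k^2$, so $\ell_0(t)\le C\prod_i(D_k/D_i)$ for every $k$. Take $k=N$ for $t\ge0$ and $k=1$ for $t<0$. For any $\varepsilon>0$ there is then a $\tau_1$ such that, for $\tau\ge\tau_1$ and large $\tau_0$,
$$\ell_0(t)\le Ce^{-(\delta_+-\varepsilon)t}\quad(t\ge0),\qquad \ell_0(t)\le Ce^{(\delta_--\varepsilon)t}\quad(t<0).\tag{A.2}$$

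(1) After enlarging $\tau_1$, Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $g(\tau)/g(\tau_0)\le2e^{-\rho t+\varepsilon|t|}$ for $\tau,\tau_0\ge\tau_1$. For small $\varepsilon$, the function $\ell_0(t)g(\tau)/g(\tau_0)$ is thus at most $Ce^{-c|t|}$ on $\tau\ge\tau_1$, and dominated convergence applies there.

Let $\vartheta_1$ correspond to $\tau_1$. On $(0,\vartheta_1]$ the matrices $\Sigma^W_\vartheta$ are uniformly comparable, so $L(\vartheta)\le CL(\vartheta_1)$. On the same scale, this interval contributes at most $C\ell_0(\tau_1-\tau_0)g(\tau_1)/g(\tau_0)$, which tends to zero.

(2) In Type I the prior has index $\rho\ge\delta_-$, and $\ell(t)\asymp e^{\delta_-t}$ as $t\to-\infty$. By Fatou's lemma, the integral of $\ell_0(t)g(\tau)/g(\tau_0)$ tends to infinity. Its integral over $t\ge-r$ stays bounded for each fixed $r$, by (A.2) and Potter's bound. So $t\to-\infty$ in posterior probability.

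In Type II, $g(\tau)\asymp\exp(\tau-\rho e^\tau)$. The ratio $g(\tau)/g(\tau_0-1)$ is therefore bounded on $t\ge-1$, and tends to infinity for each $t<-1$. The same argument shows that the posterior concentrates on $t<-1$, that is, on $\vartheta<\vartheta_0^{1/e}$. ∎

To apply Lemma 2 to random data, we take $\xi\sim{\rm N}(0,\Gamma)$ and $x=\Gamma_{\vartheta_0}^{1/2}\Gamma^{-1/2}\xi$. Then $y$ has the correct distribution for each $\vartheta_0$, and the hypotheses hold almost surely. Almost sure statements below refer to this coupling.

**Lemma 3.** *Consider (1.1), and put $u=\max\{\log\vartheta,0\}$. Uniformly in $\vartheta>0$, $\nu\in[\nu_-,\nu_+]$ and $y\ne0$,*
$$\log L(\vartheta,\nu)=-\sum_i(\nu-j_i)_+u-N\max_i\big\{\log|y_i|-(\nu-j_i)_+u\big\}+O(\log(2+u)).$$

*Proof.* For $\vartheta\le1$ the matrices $\Sigma_\vartheta^W$ are uniformly comparable to the identity, and the claim follows. Let $\vartheta>1$, and put $\hat w_i(\omega)=\sum_kw_{ik}e^{{\rm i}\omega^\top\mathbf s_k}$. By (1.1),
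$$\vartheta^{2\nu}x^\top\Sigma^W_\vartheta x\asymp\int\Big|\sum_ix_i\hat w_i(\omega)\Big|^2(\|\omega\|+1/\vartheta)^{-2\nu-2}\,d\omega .$$
Consider the Gram matrix of the functions $r^{-j_i}\hat w_i(r\omega)$ on $\frac12<\|\omega\|\le1$. It is continuous and positive definite for $r\in[0,1]$, where at $r=0$ the functions are ${\rm i}^{j_i}P_i/j_i!$. So the annulus $r/2<\|\omega\|\le r$ contributes an amount comparable to
$$\sum_ix_i^2\,r^{2j_i+2}(r+1/\vartheta)^{-2\nu-2}.$$

Sum over $r=1,\frac12,\frac14,\ldots$. There are $O(1+u)$ terms with $r\ge1/\vartheta$, and the largest coefficient of $x_i^2$ among them is comparable to $\vartheta^{2(\nu-j_i)_+}$. The remaining annuli and the region $\|\omega\|>1$ add at most a constant multiple of this. With $F={\rm diag}(\vartheta^{(\nu-j_i)_+})$ we obtain
$$cF^2\preceq\vartheta^{2\nu}\Sigma^W_\vartheta\preceq C(1+u)F^2.$$
Substitution in (2.1) gives the result. ∎

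**Proof of Proposition 1.** Put $v=4\nu/\vartheta^2$. The prior density of $v$ is proportional to the standard deviation of the numbers
$$\mu_k(v)=\frac{\sum_l(v+\|\omega_k+2\pi l/\Delta\|^2)^{-\nu-2}}{\sum_l(v+\|\omega_k+2\pi l/\Delta\|^2)^{-\nu-1}}.$$
These are jointly continuous in $v\ge0$ and $\nu$, and equal $1/v+O(v^{-2})$ as $v\to\infty$, uniformly in $\nu$. So the normalizing integral is continuous in $\nu$. Since $|dv/d\vartheta|=8\nu\vartheta^{-3}$, it suffices to find two frequencies with different values of $\mu_k(0)$.

We use $(1,0)$ and $(1,1)$, in units of $\pi/\Delta$. Let $\mathcal A=\{(1,0)+2l:\|l\|_\infty\le T\}$, and define
$$F_a=\sum_{x\in\mathcal A}\|x\|^{-2a},\qquad \tilde F_a=\sum_{x\in\mathcal A}\big(\|x+(0,1)\|^2/2\big)^{-a}.$$
With $a=\nu+1$, the two values are $F_{a+1}/F_a$ and $\tilde F_{a+1}/(2\tilde F_a)$. For $T=0$ they are $1$ and $\frac12$.

Let $T\ge1$. The six points with $\|x\|<3$ contribute $2+4\cdot5^{-a}<2.8$ to $F_a$, and at least $4$ to $\tilde F_a$. Every other point has $\|x+(0,1)\|^2/2\le\frac89\|x\|^2$. Hence $\tilde F_a\ge\frac98F_a$.

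Next, for odd $k$ there are $4k$ points with odd coordinates and maximum norm $k$. Therefore
$$\tilde F_{a+1}\le4+8\cdot5^{-a-1}+\frac4{81}+\sum_{k\ge5,\ k\text{ odd}}\frac{16}{k^3}<\frac94\big(2+4\cdot5^{-a-1}\big)\le\frac94F_{a+1}.$$
The second value is thus strictly smaller than the first. ∎

**Proof of Theorem 1.** (a) On bounded intervals $\pi^{\rm R}\le C\|\partial\Sigma_\vartheta/\partial\vartheta\|$, which is integrable by (A1). For symmetric $M$ define the seminorm
$$\|M\|_\Gamma=\big\{{\rm tr}[(M\Gamma^{-1})^2]-N^{-1}[{\rm tr}(M\Gamma^{-1})]^2\big\}^{1/2}.$$
It vanishes exactly on the multiples of $\Gamma$. With $H=\Lambda_\vartheta^{-1}\Lambda_\vartheta'$, formula (2.2) becomes
$$\pi^{\rm R}(\vartheta)=\|H\Gamma_\vartheta+\Gamma_\vartheta H+\Gamma_\vartheta'\|_{\Gamma_\vartheta},$$
and this is unchanged when a multiple of the identity is subtracted from $H$.

In Type 0 all $\lambda_i$ coincide. Lemma 1 then gives $\pi^{\rm R}=O(\vartheta^{-1}(\log\vartheta)^{-3/2})$, which is integrable at infinity.

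In Types I and II we have $(H-H_{NN}I)\,d\vartheta/d\tau\to A$ and $\Gamma_\vartheta'\,d\vartheta/d\tau\to0$. So $g(\tau)\to\|A\Gamma+\Gamma A\|_\Gamma$. The diagonal entries of $A\Gamma+\Gamma A$ are $2a_i\Gamma_{ii}$ and $a_1\ne a_N$, so this limit is positive.

(b) In Type 0 take $\sigma_0=1/\lambda_1(\vartheta_0)$, which tends to infinity. The law of $y$ converges in total variation to ${\rm N}(0,\Gamma)$, so every finite function of $y$ is bounded in probability. The least squares estimate of $\beta_1$ has weights summing to one, so its error is Gaussian with variance asymptotic to $\sigma_0^2$. Any procedure of the forms in 2–4 therefore has coverage tending to zero.

In Types I and II, the law of $|y_1/y_N|$ depends only on the range. By Lemma 1 its $\alpha$–quantile $r_\alpha(\vartheta)$ tends to infinity. Thus
$$U_\alpha=\sup\big(\{1\}\cup\{\vartheta:r_\alpha(\vartheta)\le|y_1/y_N|\}\big)$$
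is a finite bound of level $1-\alpha$.

For $\sigma^2$ and $\beta_1$, take the union over $\vartheta\le U_{\alpha/2}$ of the usual $\chi^2$ bounds and $t$ intervals of level $1-\alpha/2$ for known $\vartheta$. The level is at least $1-\alpha$ by Bonferroni's inequality. The unions are bounded because $\Sigma_\vartheta$ is continuous and non–singular on $[0,U_{\alpha/2}]$. ∎

**Proof of Theorem 2.** (a) We identify the limiting posterior and then show that it is exactly calibrated.

When $\eta$ is a combination of $\beta$ or a value of $Z$, let $y_*$ be $\eta$ minus a linear unbiased estimator or predictor. It is a linear combination of values of the centred field, with a weight vector $w_*$ outside the span of $W$. Here a new site is appended to the design, with weight zero in $W$. Changing the estimator adds a contrast to $w_*$, so we may choose it to give $w_*$ the largest possible order $j_*$. Then $(w_*,W)$ is graded. For $\eta=\vartheta$ or $\sigma^2$, use any such $w_*$.

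Apply Lemma 1 and the coupling to $(w_*,W)$. This gives $y_*=\sigma_0\lambda_*(\vartheta_0)x_*$ with $(x_*,x)\to(\xi_*,\xi)$, and the limit has a non–degenerate Gaussian density $\varphi$.

Let $y_*'$ be a posterior draw of $y_*$. Under the flat prior on $\beta$, its law given $(\sigma,\vartheta)$ is the Gaussian conditional law of $y_*$ given $y$. Put
$$u=\log\frac{\sigma\lambda_N(\vartheta)}{\sigma_0\lambda_N(\vartheta_0)},\qquad x_*'=\frac{y_*'}{\sigma\lambda_*(\vartheta)}.$$
Given $t$, the posterior density of $(u,x_*')$ is proportional to $e^{-Nu}\varphi_\vartheta(x_*',e^{-u}D^{-1}x)$, where $\varphi_\vartheta$ is a centred Gaussian density converging to $\varphi$. By Lemma 2(1) and Scheffé's lemma, the posterior of $(u,t,x_*')$ converges almost surely in total variation. The limit has density proportional to
$$e^{-Nu-\delta_+t}\,\varphi(x_*',e^{-u}e^{-tA}\xi).\tag{A.3}$$

Now write $\xi=e^{\hat u}e^{\hat tA}o$, where $\hat u=\log|\xi_N|$ and $\hat t=a_1^{-1}\log|\xi_1/\xi_N|$. This change of variables is linear in the coordinates $\log|\xi_i|$. Given $o$, the vector $Y=(\hat u,\hat t,\xi_*)$ therefore has density proportional to
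$$e^{N\hat u+\delta_+\hat t}\,\varphi(\xi_*,e^{\hat u}e^{\hat tA}o).$$
Under (A.3), the vector $Y'=(\hat u-u,\hat t-t,x_*')$ has exactly this density.

Consider the event that the posterior draw of $\eta$ is at most $\eta_0$. Its indicator converges almost everywhere to that of $\{\psi(Y')\le\psi(Y)\}$, with $\psi$ as follows.

- For $\eta=\vartheta$ the event is $t\le0$, and $\psi=-\hat t$.
- For $\eta=\sigma^2$ in Type I, $\log(\sigma/\sigma_0)\to u+h_Nt$, and $\psi=-\hat u-h_N\hat t$. In Type II it diverges with the sign of $t$, and $\psi=-\hat t$.
- For the remaining targets the event is $e^uD_*x_*'\le x_*$, with $D_*$ defined as in Lemma 2. Unless the model is of Type II and $j_*<\nu$, we have $D_*\to e^{a_*t}$ for a constant $a_*$, and $\psi=\xi_*e^{-\hat u-a_*\hat t}$.
- In the excepted case, $D_*\to\infty$ for $t>0$ and $D_*\to0$ for $t<0$, and $\psi={\rm sign}(\xi_*)e^{-\hat t}$.

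In every case $\psi(Y)$ has a continuous conditional distribution function given $o$. The posterior distribution function at $\eta_0$ converges almost surely to that function evaluated at $\psi(Y)$. This limit is uniform on $(0,1)$, which proves (a).

(b) In Type 0, $L$ is bounded in $\vartheta$ by Lemma 1, so $q_\gamma$ is a finite function of $y$. The claim follows from the proof of Theorem 1(b). ∎

**Proof of Theorem 3.** (a) Since $h_i\ge1$, we have $\lambda_i(\vartheta_0)^2/\lambda_i(\vartheta)^2\le\vartheta/\vartheta_0$ for $3\le\vartheta\le\vartheta_0$. Hence
$$S^2_\vartheta\le C\sigma_0^2\|x\|^2\max\{\vartheta,3\}/\vartheta_0\qquad(\vartheta\le\vartheta_0).$$
Given $\vartheta$, the posterior of $S^2_\vartheta/\sigma^2$ is $\chi^2_N$. By Lemma 2(2), both $\vartheta/\vartheta_0$ and $\sigma/\sigma_0$ tend to zero in posterior probability.

For $\eta=\beta_1$, the conditional mean of $y_*'$ is at most $CS_\vartheta$ in absolute value, by the Cauchy–Schwarz inequality. Its conditional variance is at most $C\sigma^2$. So $y_*'/\sigma_0\to0$ in posterior probability. On the other hand $j_*=0$, so $y_*/\sigma_0\to\xi_*\ne0$.

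The posterior distribution function at the true value thus tends to $1$ for $\vartheta$ and $\sigma^2$, and to $0$ or $1$ for $\beta_1$.

(b) Let $\bar H_\rho(\cdot\mid o)$ be the survival function of the conditional law of $\hat t$ given $o$, reweighted by $e^{\rho\hat t}$. By Lemma 2(1) and the change of variables above, the posterior probability of $\vartheta\le\vartheta_0$ tends to $\bar H_\rho(\hat t\mid o)$.

The conditional density of $\hat t$ is positive everywhere. So $\bar H_\rho$ is continuous and strictly decreasing, and $\bar H_\rho>\bar H_0$. Consequently
$$C_\alpha=E\big[\bar H_0\big(\bar H_\rho^{-1}(1-\alpha\mid o)\mid o\big)\big]\in(0,1-\alpha).$$

(c) By Lemma 1, $\Gamma$ has two diagonal blocks. With $a=\nu-j_1$,
$$\ell(t)=|\Gamma|^{-1/2}e^{-mat}(Q_1e^{-2at}+Q_2)^{-N/2},\tag{A.4}$$
where $Q_1\sim\chi^2_m$ and $Q_2\sim\chi^2_{N-m}$ are the independent contributions of the blocks to $\xi^\top\Gamma^{-1}\xi$.

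Under the density proportional to $e^{-\rho t}\ell(t)$, the variable $Q_1e^{-2at}/(Q_1e^{-2at}+Q_2)$ is ${\rm Beta}(\frac m2+\kappa,\frac{N-m}2-\kappa)$. It is decreasing in $t$. So the limiting posterior probability of $t\le0$ is at most $1-\alpha$ exactly when $Q_1/(Q_1+Q_2)\ge b_\alpha$. ∎

**Proof of Theorem 4.** Let $\bar\nu=\max\{\nu_0,2\}$. Let $B$ be $\frac12\log\log\vartheta_0$, $(\nu_0-1)\log\vartheta_0$ or $\log\vartheta_0$, according as $\nu_0=1$, $1<\nu_0<2$ or $\nu_0\ge2$. By Lemma 1, almost surely
$$\log|y_i/y_N|=B\{(\bar\nu-j_i)_++o(1)\}.$$
For $v\ge0$ define
$$e_j=(\nu-j)_+v,\qquad s=\max_i\{(\bar\nu-j_i)_+-e_{j_i}\},\qquad \zeta_j=s+e_j-(\bar\nu-j)_+ ,$$
and put $\Phi(\nu,v)=2v+\sum_i\zeta_{j_i}$. Every $\zeta_{j_i}$ is non–negative, so $\Phi\ge2v$. Also, $\Phi$ is continuous, and Lipschitz in $v$ uniformly in $\nu$.

By Proposition 1, the prior density of $u=\log\vartheta$ is comparable to $e^{-2u}$ beyond some fixed $u_1>0$, uniformly in $\nu$. Put $u=Bv$. By Lemma 3, the logarithm of the integrand of (4.2), taken with respect to $u>u_1$, is
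$$k(y)-B\,\Phi(\nu,v)+o(B)+O(\log(2+Bv)),$$
where $k(y)$ does not depend on $\nu$ or $v$. The region $u\le u_1$ contributes at most $\exp\{k(y)-B\Phi(\nu,0)+o(B)\}$. It follows that, uniformly in $\nu$,
$$\log m(z\mid\nu)=k(y)-B\min_{v\ge0}\Phi(\nu,v)+o(B).\tag{A.5}$$
For the upper bound in (A.5) we use $\Phi\ge2v$ to control large $v$. For the lower bound we integrate over a unit interval of $u$ within bounded distance of a minimizer.

The design has two basis contrasts of order one and three of order two. Also $\zeta_{j_N}=s$, because $j_N>\nu_+$. Hence $\Phi\ge2v+2\zeta_1+3\zeta_2+s$. Since $\bar\nu\ge2$, we have $e_1-e_2=1+\zeta_1-\zeta_2$, and therefore
$$\Phi(\nu,v)\ge2+2(v-e_1+e_2)+4\zeta_1+\zeta_2+s .$$
As $e_1-e_2\le v$, every term on the right is non–negative, so $\Phi\ge2$.

Equality forces $s=\zeta_1=\zeta_2=0$ and $v=1$. It then gives $(\nu-1)_+=\bar\nu-1$, that is, $\nu=\bar\nu$. Conversely, $\Phi(\bar\nu,1)=2$. The continuous function $\min_v\Phi(\nu,v)$ thus has the unique minimizer $\bar\nu$, and (A.5) gives $\hat\nu\to\bar\nu$. ∎

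**Proof of Theorem 5.** (a) By (5.1) and Proposition 1, $g(\tau)\sim p_0/(\tau\log^2\tau)$ in Type I and $g(\tau)\sim p_0/\tau^2$ in Type II. In both cases the index is $0$.

(b) Under the true model, write $y=\sigma_0\Lambda_{\vartheta_0}x$ with $x\to\xi$. Since $1\le\nu_0<2$, the matrix $\sigma_0\Lambda_{\vartheta_0}$ is a multiple of ${\rm diag}(\Omega,\Omega,1,\ldots,1)$, with $\Omega\to\infty$. Under the smoothness $\nu=1+a$, the same matrix arises from the range $\Omega^{1/a}$ and a suitable variance.

Apply Lemma 2(1) to that model, with $\tau_0=a^{-1}\log\Omega$. The determinant factor there is the same for all $\nu$, and
$$g(\tau_0)\sim\frac{p_0\,a}{\log\Omega\,(\log\log\Omega)^2}.$$
Let $\Gamma_1$ and $\Gamma_2$ be the blocks of $\Gamma$ under $\nu$, and $Q_1,Q_2$ the corresponding quadratic forms in $\xi$. Integrating (A.4) with $m=2$ gives
$$\int\ell(t)\,dt=\frac{|\Gamma_1|^{-1/2}Q_1^{-1}\;|\Gamma_2|^{-1/2}Q_2^{-(n-3)/2}}{a(n-3)}.$$
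The factors $a$ in the last two displays cancel. By (A.1), the $2\times2$ matrix $\Gamma_1$ depends on $\nu$ only through the scalar $c_1$, so $|\Gamma_1|^{-1/2}Q_1^{-1}$ is free of $\nu$. Finally, $\Gamma_2=bV_\nu$ by Lemma 1, and $b$ cancels from the remaining factor. Since $y_+$ is proportional to a vector converging to the last $n-3$ entries of $\xi$, the result follows. ∎
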